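# A short construction of dual certificates for Gaussian mixtures with unknown covariances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Giard, De Castro and Marteau proved that the Beurling-LASSO (BLASSO) for Gaussian mixtures with unknown diagonal covariances admits non-degenerate dual certificates when the components are sufficiently separated. We give a short, self-contained proof of their theorem, including all of its numerical constants.

Up to an isometry, the features of the problem are square roots of Gaussian densities, so the ratio of two features is the exponential of a quadratic polynomial. Hölder's inequality and an elementary moment bound then show that each certificate stays close to a multiple of the kernel centered at the nearest component. All the non-degeneracy conditions follow from this one estimate. The proof also removes the dimension from the separation condition, and it extends to non-diagonal covariances.

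## 1 Introduction

A Gaussian mixture can be encoded by a discrete measure on the set of means and covariances. The BLASSO [De Castro and Gamboa, 2012; Candès and Fernandez-Granda, 2014] estimates this measure by a convex program that does not take the number of components as an input. Its analysis rests on *dual certificates*: functions in the range of the adjoint feature map that take prescribed values at the true parameters and are controlled everywhere else.

When every component has its own unknown diagonal covariance, the existence of certificates is the main result of [Giard et al., 2025, Theorem 5.1]. The purpose of this paper is to prove that result by a much shorter argument.

### 1.1 Related works

**Certificates by interpolation.** Candès and Fernandez-Granda [2014] build a certificate by prescribing its values and a zero gradient on the support, which gives a linear system close to the identity. Duval and Peyré [2015] study the corresponding "vanishing derivatives pre-certificate". Poon et al. [2023] prove its non-degeneracy for general kernels under a local positive curvature assumption. That assumption involves covariant derivatives of the kernel up to order three, which enter Taylor expansions along Fisher-Rao geodesics.

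**Gaussian mixtures.** Location mixtures are treated in [De Castro et al., 2021]. For unknown diagonal covariances, Giard et al. [2025] introduce the normalized kernel and the semi-distance used below, and adapt the scheme of Poon et al. Their proof (Appendices H–J of their paper) parameterizes the geodesics and shows that they stay in balls of the semi-distance. It then bounds the derivatives of the kernel globally, near the diagonal and far from it, with the support of a symbolic computation notebook. To our knowledge, it is the only proof available so far. Algorithmic consequences are developed in [Giard et al., 2026].

**Positioning.** We keep the classical interpolating certificate and change the way it is analyzed. The tools are standard. The kernel is the affinity of Bhattacharyya [1943], and linearizing the square root of a density is the idea behind differentiability in quadratic mean [van der Vaart, 1998, Chapter 7]. The fourth moment bound in Lemma 3.5 is a weak form of Gaussian hypercontractivity [Janson, 1997]. We derive it from a Laplace transform computation of the kind used by Laurent and Massart [2000]. Affinity bounds and hypercontractivity also appear together in [Chen et al., 2024], in the analysis of score matching for mixtures.

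### 1.2 Contributions

Write $K$ for the normalized kernel and $x_1^0,\dots,x_s^0$ for the parameters of the components. The whole proof goes through the following estimate.

**Theorem 1.1** (Comparison with the kernel, informal result). *If the components are sufficiently separated, any values $\zeta_1,\dots,\zeta_s\in[-1,1]$ are interpolated by a certificate $\eta_\zeta$ such that*
$$|\eta_\zeta(x)-\zeta_jK(x_j^0,x)|\le\tfrac1{10}\big(1-K(x_j^0,x)\big)\quad\text{whenever } x_j^0 \text{ is a component nearest to } x.$$

The precise statement is Proposition 3.6. This approach has three benefits.

- It needs no description of the geodesics, no Christoffel symbols, no bounds on the derivatives of $K$ and no computer calculation.
- It gives a weaker separation condition and constants that do not depend on the dimension.
- It applies to general covariance matrices, a case left open in [Giard et al., 2025, Section 7].

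**Outline.** Section 2 recalls the setting. Section 3 states the main theorem and deduces it from three lemmas and one proposition, which are proved in Appendices A–C. This completes the proof of the theorem. Section 4 derives the estimation guarantees, and Section 5 treats general covariances.

## 2 Statistical modeling

All the definitions in this section are those of [Giard et al., 2025].

### 2.1 Model and feature map

Fix $d\ge1$, $\tau>0$ and $0<u_{\min}\le u_{\max}$. Let $\Theta=\mathbb R^d\times[u_{\min},\infty)^d$, and let $\mathcal X$ be a compact subset of $\mathbb R^d\times[u_{\min},u_{\max}]^d$. For $x=(t,u)$, let $\varphi_x$ be the density of $\mathcal N(t,\operatorname{diag}(u_1^2,\dots,u_d^2))$. The target density is $f^0=\sum_{j=1}^sa_j^0\varphi_{x_j^0}$, with $x_j^0\in\mathcal X$ and positive weights of sum one.

Let $\lambda$ be the density of $\mathcal N(0,\tau^2I_d)$. Its reproducing kernel Hilbert space $\mathbb L$ has inner product
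$$\langle f,g\rangle_{\mathbb L}=(2\pi)^{-d}\int_{\mathbb R^d}\frac{\overline{\mathcal F[f]}\,\mathcal F[g]}{\mathcal F[\lambda]},$$
where $\mathcal F$ is the Fourier transform. To each $x=(t,u)$ we attach
$$v_k=\sqrt{u_k^2+\tau^2/2},\qquad W(x)=\prod_{k=1}^d(4\pi v_k^2)^{-1/4}.$$
The feature map and its adjoint are
$$\Psi\mu=\int\frac{\lambda*\varphi_x}{W(x)}\,\mathrm d\mu(x),\qquad \Psi^*p(x)=\langle p,\Psi\delta_x\rangle_{\mathbb L}\quad(p\in\mathbb L).$$
A Gaussian integral gives the kernel $K(x,x')=\langle\Psi\delta_x,\Psi\delta_{x'}\rangle_{\mathbb L}=e^{-\mathsf d(x,x')^2/2}$, where the *semi-distance* $\mathsf d$ is defined by
$$\mathsf d(x,x')^2=\sum_{k=1}^d(b_k+\ln c_k),\qquad b_k=\frac{(t_k-t_k')^2}{v_k^2+v_k'^2},\qquad c_k=\frac{v_k^2+v_k'^2}{2v_kv_k'}\ge1.\tag{1}$$

The *Fisher-Rao metric* is $\mathfrak g_x=\nabla_1\nabla_2K(x,x)$. In the coordinates $(t,v)$, it reads $\sum_k(\mathrm dt_k^2+\mathrm dv_k^2)/(2v_k^2)$. The squared distance $\mathfrak d_{\mathfrak g}(x,x')^2$ is the infimum of the energy $\int_0^1\dot\gamma^T\mathfrak g_\gamma\dot\gamma$ over piecewise $C^1$ paths $\gamma$ from $x$ to $x'$ in $\Theta$.

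### 2.2 Non-degenerate dual certificates

For $r>0$, the near and far regions are
$$\mathcal X_j^{\rm near}(r)=\{x\in\mathcal X:\mathsf d(x,x_j^0)\le r\},\qquad\mathcal X^{\rm far}(r)=\mathcal X\setminus\bigcup_j\mathcal X_j^{\rm near}(r).$$
The property to be established is the following.

**Assumption 1.** There exist a global certificate $\eta=\Psi^*p$ and local certificates $\eta_j=\Psi^*p_j$ such that, for all $i,j\in\{1,\dots,s\}$:

1. $\eta(x_i^0)=1$ and $\eta_j(x_i^0)=\mathbf 1_{i=j}$;
2. $\eta\le1-\varepsilon_0$ and $|\eta_j|\le1-\tilde\varepsilon_0$ on $\mathcal X^{\rm far}(r)$;
3. $\eta(x)\le1-\varepsilon_2\,\mathfrak d_{\mathfrak g}(x,x_i^0)^2$ and $|\eta_j(x)-\mathbf 1_{i=j}|\le\tilde\varepsilon_2\,\mathfrak d_{\mathfrak g}(x,x_i^0)^2$ for $x\in\mathcal X_i^{\rm near}(r)$;
4. $\|p\|_{\mathbb L}^2\le c_ps$ and $\|p_j\|_{\mathbb L}^2\le c_p$.

## 3 Dual certificates

**Theorem 3.1** (Main result: certificates under a dimension-free separation). *Let $s\ge2$ and $\tau>0$. Suppose that*
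$$\min_{i\ne j}\mathsf d(x_i^0,x_j^0)\ge2\,\frac{u_{\max}}{u_{\min}}\,\Delta_0,\qquad\text{where }\Delta_0=2\sqrt{13+\ln(s-1)}.\tag{2}$$
*Then, for every $0<r\le1$, Assumption 1 holds with*
$$\varepsilon_0=\tilde\varepsilon_0=\tfrac9{10}\big(1-e^{-r^2/2}\big),\qquad\varepsilon_2=\tfrac1{10},\qquad\tilde\varepsilon_2=\tfrac{11}{20},\qquad c_p=2.$$

This contains the theorem of Giard, De Castro and Marteau.

**Corollary 3.2** ([Giard et al., 2025, Theorem 5.1]). *Let $s\ge2$, $0<\tau\le u_{\min}$, $r=0.3025/\sqrt d$ and $\Delta=2\sqrt{11.9+3\ln(d+6.62)+\ln(s-1)}$. Suppose that*
$$\min_{i\ne j}\mathsf d(x_i^0,x_j^0)\ge\max\left\{\frac{\sqrt{u_{\max}^2+\frac{r^2}4(2u_{\max}^2+\tau^2)}}{u_{\min}}(\Delta+r),\ 2\frac{u_{\max}}{u_{\min}}\Delta\right\}+\sqrt{d\ln\frac{u_{\max}^2}{u_{\min}^2}}.$$
*Then Assumption 1 holds with this $r$ and*
$$\varepsilon_0=\tilde\varepsilon_0=\frac{0.03911}d,\qquad\varepsilon_2=0.06158,\qquad\tilde\varepsilon_2=\frac{\sqrt{4d^2+10d}}2+0.004106,\qquad c_p=2.$$

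*Proof.* Since $\Delta\ge\Delta_0$, condition (2) holds. Assumption 1 is preserved when $\varepsilon_0,\tilde\varepsilon_0,\varepsilon_2$ decrease and $\tilde\varepsilon_2$ increases. We have $\frac1{10}>0.06158$ and $\frac{11}{20}<\frac{\sqrt{14}}2$. Finally, $y=r^2/2$ satisfies $0.0457/d\le y\le0.046$, so
$$\tfrac9{10}(1-e^{-y})\ge\tfrac9{10}\,y\,(1-y/2)\ge0.9\times0.977\times\frac{0.0457}d>\frac{0.04}d.\qquad\square$$

The rest of this section proves Theorem 3.1.

### 3.1 Geometrical framework

**Square roots of densities.** Let $U$ be the convolution with the density of $\mathcal N(0,\frac{\tau^2}2I_d)$. Its Fourier multiplier is $\sqrt{\mathcal F[\lambda]}$, so $U$ is an isometry from $L^2(\mathbb R^d)$ to $\mathbb L$ by Plancherel's theorem. Since variances add under convolution, $\Psi\delta_x=U\psi_x$ with
$$\psi_x(z)=\frac{\varphi_{(t,v)}(z)}{W(x)}=\prod_{k=1}^d(\pi v_k^2)^{-1/4}\exp\Big(-\frac{(z_k-t_k)^2}{2v_k^2}\Big).$$
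Thus $\psi_x^2$ is a Gaussian probability density. From now on, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\mathbb R^d)$. For $f\in L^2(\mathbb R^d)$ and $x,x'\in\Theta$,
$$\Psi^*(Uf)(x)=\langle f,\psi_x\rangle,\qquad K(x,x')=\langle\psi_x,\psi_{x'}\rangle,\qquad\|\psi_x-\psi_{x'}\|^2=2\big(1-K(x,x')\big).\tag{3}$$

**Two comparisons.** The first lemma allows us to work with $1-K$ in place of the Fisher-Rao distance.

**Lemma 3.3** (Kernel and Fisher-Rao distance). *For all $x,x'\in\Theta$,*
$$K(x,x')^3\,\mathfrak d_{\mathfrak g}(x,x')^2\le2\big(1-K(x,x')\big)\le\mathfrak d_{\mathfrak g}(x,x')^2.$$

The second lemma concerns the cells
$$\mathcal X_j=\{x\in\mathcal X:\mathsf d(x,x_j^0)\le\mathsf d(x,x_i^0)\text{ for all }i\}.$$
These cells cover $\mathcal X$, and $x_j^0\in\mathcal X_j$.

**Lemma 3.4** (Only one component is close). *Under (2), $\mathsf d(y,x_i^0)\ge\Delta_0$ for all $y\in\mathcal X_j$ and $i\ne j$.*

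Both lemmas are proved in Appendix A. Since $\Delta_0>1$, Lemma 3.4 shows that for $r\le1$ the near regions are disjoint and $\mathcal X_j^{\rm near}(r)\subset\mathcal X_j$.

### 3.2 Construction of the certificates

The function $\ln(\psi_x/\psi_{x'})$ is a quadratic polynomial. We use two facts about such polynomials, proved in Appendix B.

**Lemma 3.5** (Quadratic polynomials under a Gaussian law). *Let $P$ be a real polynomial of degree at most two on $\mathbb R^d$. Write $|\cdot|_q$ for the $L^q$ norm with respect to a given Gaussian probability measure.*

*(i) We have $|P|_4\le4|P|_2$.*

*(ii) If $H=|e^P-1|_2<\frac1{32}$, then $|e^P-1-P|_4\le(32H)^2$.*

Item (i) and Hölder's inequality show that the interpolation system is close to the identity. Item (ii) shows that the resulting error vanishes to second order at each component. This leads to the following estimate, proved in Appendix C.

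**Proposition 3.6** (Comparison with the kernel). *Assume (2) and let $\zeta\in[-1,1]^s$. There exists $p_\zeta\in\mathbb L$, with $\|p_\zeta\|_{\mathbb L}^2\le2\sum_j|\zeta_j|$, such that $\eta_\zeta=\Psi^*p_\zeta$ satisfies*
$$|\eta_\zeta(x)-\zeta_jK(x_j^0,x)|\le\tfrac1{10}\big(1-K(x_j^0,x)\big)\qquad\text{for all }j\text{ and all }x\in\mathcal X_j.\tag{4}$$

**Proof of Theorem 3.1.** Let $\eta$ be the function $\eta_\zeta$ for $\zeta=(1,\dots,1)$, and let $\eta_j$ be the one for the $j$th basis vector. Item 4 of Assumption 1 holds with $c_p=2$.

Let $x\in\mathcal X_i$ and write $K=K(x_i^0,x)\in(0,1]$. By (4),
$$|\eta_\zeta(x)|\le1-\tfrac9{10}(1-K)\qquad\text{and}\qquad|\eta_\zeta(x)-\zeta_i|\le\tfrac{11}{10}(1-K).\tag{5}$$
Taking $x=x_i^0$ gives item 1. If $x\in\mathcal X^{\rm far}(r)$, then $K\le e^{-r^2/2}$, which gives item 2. If $x\in\mathcal X_i^{\rm near}(r)$, then $K^3\ge e^{-3/2}\ge\frac29$, and Lemma 3.3 yields
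$$\tfrac19\,\mathfrak d_{\mathfrak g}(x,x_i^0)^2\le1-K\le\tfrac12\,\mathfrak d_{\mathfrak g}(x,x_i^0)^2.$$
Inserting these bounds in (5) gives item 3. $\square$

## 4 Estimation guarantees

The inequalities (5) also give the recovery guarantee of [Giard et al., 2025, Theorem 1.1] directly, at every radius.

Let $X_1,\dots,X_n$ be independent with density $f^0$, and let $\hat f_n$ be their empirical measure. Set $\omega_j^0=W(x_j^0)a_j^0$ and $\mu_\omega^0=\sum_j\omega_j^0\delta_{x_j^0}$. The BLASSO objective is
$$J_W(\mu)=\tfrac12\|\lambda*\hat f_n-\Psi\mu\|_{\mathbb L}^2+\kappa\|\mu\|_{\rm TV},\qquad\kappa=\frac{\sqrt2}{(2\pi\tau^2)^{d/4}\sqrt n}.$$

**Corollary 4.1** (Estimation error). *Assume (2). Let $\hat\mu$ be an estimator with values in the nonnegative measures on $\mathcal X$, such that $J_W(\hat\mu)\le J_W(\mu_\omega^0)$. For all $0<r\le1$ and all $j$,*
$$\mathbb E\big[\hat\mu(\mathcal X^{\rm far}(r))\big]\le\frac{4s\kappa}{r^2},\qquad\mathbb E\big|\omega_j^0-\hat\mu(\mathcal X_j^{\rm near}(r))\big|\le\frac{7s\kappa}{r^2}.$$

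The proof, in Appendix D, is the usual Bregman divergence argument [De Castro et al., 2021; Giard et al., 2025].

## 5 Discussion and extensions

**The certificates are the classical ones.** The space $E_j$ of Appendix C is spanned by $\psi_x$ and its first derivatives in $x$ at $x_j^0$. The system solved there amounts to $\eta_\zeta(x_j^0)=\zeta_j$ and $\nabla\eta_\zeta(x_j^0)=0$. Our certificates therefore coincide with those of Giard et al. [2025].

The second case in the last step of Appendix C applies to every $x$ close enough to $x_j^0$, whether or not it lies in $\mathcal X$. Hence $\nabla^2\eta(x_j^0)\preceq-\frac9{10}\mathfrak g_{x_j^0}$. Section 6 of [Giard et al., 2025] also uses a Hessian bound on entire near regions. That bound is not part of their Theorem 5.1, and we do not reprove it.

**Non-diagonal covariance matrices.** Let the parameters be $x=(t,C)$ in $\Theta=\{(t,C):C\succeq u_{\min}^2I_d\}$, and suppose that $C\preceq u_{\max}^2I_d$ on $\mathcal X$. Put $V=C+\frac{\tau^2}2I_d$ and $W(x)=\det(4\pi V)^{-1/4}$. Define $\Psi$, $K$, $\mathsf d=\sqrt{-2\ln K}$ and $\mathfrak g$ as before.

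**Proposition 5.1.** *In this setting, Theorem 3.1, Proposition 3.6 and Corollary 4.1 hold with the same constants.*

The proof is in Appendix E. It is the only place where we use a theorem from the literature, namely the triangle inequality of Sra [2016].

# Appendix

## A Proofs of the geometrical lemmas

### A.1 Proof of Lemma 3.3

*Right inequality.* By (3) and the definition of $\mathfrak g$, the energy of a path $\gamma$ from $x$ to $x'$ equals $\int_0^1\|\frac{\mathrm d}{\mathrm d\theta}\psi_{\gamma(\theta)}\|^2\,\mathrm d\theta$. This is at least $\|\psi_x-\psi_{x'}\|^2=2(1-K)$, where $K=K(x,x')$.

*Left inequality.* Take the straight segment in the coordinates $(t,v)$. It stays in $\Theta$. Since $\int_0^1((1-\theta)v_k+\theta v_k')^{-2}\,\mathrm d\theta=1/(v_kv_k')$, its energy is
$$\sum_k\frac{(t_k-t_k')^2+(v_k-v_k')^2}{2v_kv_k'}=\sum_k(c_kb_k+c_k-1)\le\sum_kc_k(b_k+\ln c_k).$$
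By (1), each $c_k$ is at most $e^{\mathsf d(x,x')^2}=K^{-2}$. Therefore
$$\mathfrak d_{\mathfrak g}(x,x')^2\le K^{-2}\,\mathsf d(x,x')^2=2K^{-2}\ln(1/K)\le2K^{-3}(1-K).\qquad\square$$

### A.2 Proof of Lemma 3.4

Let $\rho=u_{\max}/u_{\min}$. We first show that
$$\mathsf d(x,x')\le\rho\,\big(\mathsf d(x,y)+\mathsf d(y,x')\big)\qquad\text{for all }x,x',y\in\mathcal X.\tag{6}$$
Giard et al. [2025] prove this with an extra additive term, and we treat the means as they do. The inequality for the scales is known [Sra, 2016, Lemma 3.4], and we include a proof.

By (1), $\mathsf d$ is the Euclidean norm of the vector with entries $\sqrt{b_k}$ and $\sqrt{\ln c_k}$. By Minkowski's inequality, it suffices to prove (6) for each entry.

*Means.* On $\mathcal X$, the denominator of $b_k$ lies between $2u_{\min}^2+\tau^2$ and $2u_{\max}^2+\tau^2$. The ratio of these numbers is at most $\rho^2$. So the triangle inequality for $|t_k-t_k'|$ gives (6) for $\sqrt{b_k}$.

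*Scales.* We have $\sqrt{\ln c_k}=\ell(|\ln v_k-\ln v_k'|)$, where $\ell(a)=\sqrt{\ln\cosh a}$ is increasing on $[0,\infty)$. Since $\tanh$ is concave there and vanishes at $0$, the ratio
$$\frac{\ell(a)^2}{a^2}=\int_0^1\frac{\tanh(a\theta)}a\,\mathrm d\theta$$
is non-increasing in $a$. Hence $\ell$ is subadditive, and $\sqrt{\ln c_k}$ satisfies the triangle inequality. This proves (6).

*Conclusion.* For $y\in\mathcal X_j$ and $i\ne j$, (2) and (6) give
$$2\rho\Delta_0\le\mathsf d(x_i^0,x_j^0)\le\rho\big(\mathsf d(x_i^0,y)+\mathsf d(y,x_j^0)\big)\le2\rho\,\mathsf d(y,x_i^0).\qquad\square$$

## B Proof of Lemma 3.5

*An exponential moment.* We show that every polynomial $Q$ of degree at most two satisfies
$$\mathbb E\cosh Q\le\tfrac98\qquad\text{if }|Q|_2=\tfrac13.\tag{7}$$
After an affine change of variables, $Q=m+\sum_k\big(\alpha_k(Z_k^2-1)+\beta_kZ_k\big)$ with independent standard Gaussian $Z_k$. Then $m^2+\sum_k(2\alpha_k^2+\beta_k^2)=\frac19$, so $|\alpha_k|\le\frac14$. For $|\alpha|\le\frac14$,
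$$\ln\mathbb E\,e^{\alpha(Z_1^2-1)+\beta Z_1}=-\alpha-\tfrac12\ln(1-2\alpha)+\frac{\beta^2}{2(1-2\alpha)}\le2\alpha^2+\beta^2,$$
because $-\ln(1-y)\le y+y^2$ for $|y|\le\frac12$. Applying this to $Q$ and $-Q$ gives $\mathbb E\cosh Q\le e^{1/9-m^2}\cosh m\le e^{1/9}\le\frac98$.

*Proof of (i).* By homogeneity, we may assume $|P|_2=\frac13$. Since $\cosh y\ge1+y^4/24$, (7) gives $\mathbb EP^4\le3\le(4/3)^4$.

*Proof of (ii).* Let $\sigma=|P|_2$, which we may assume positive. We first show that $\sigma\le2H$.

Choose $\theta\in(0,1]$ so that $R=\theta P$ has norm $|R|_2=\min\{\sigma,\frac1{16}\}$. Pointwise, $|e^R-1|\le|e^P-1|$. Taylor's formula gives $y(e^y-1)\ge y^2+y^3/2$ for all real $y$. By the Cauchy-Schwarz inequality and (i),
$$|R|_2\,H\ge\mathbb E\big[R(e^R-1)\big]\ge|R|_2^2-\tfrac12|R|_2\,|R|_4^2\ge|R|_2^2\,(1-8|R|_2)\ge\tfrac12|R|_2^2.$$
Thus $\min\{\sigma,\frac1{16}\}\le2H<\frac1{16}$, and so $\sigma\le2H$.

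Now write $P=12\sigma S$, so that $|4S|_2=\frac13$. Since $12\sigma\le24H\le1$, the exponential series gives
$$|e^P-1-P|\le(24H)^2e^{|S|}.$$
By (7), $\mathbb E\,e^{4|S|}\le2\,\mathbb E\cosh(4S)\le\frac94$. The claim follows because $(9/4)^{1/4}\,24^2\le32^2$. $\square$

## C Proof of Proposition 3.6

Let $h=e^{-13}$ and $\psi_j=\psi_{x_j^0}$. Let $\mathcal P$ be the span of the polynomials $1,z_k,z_k^2$ for $1\le k\le d$. Define $E_j=\{P\psi_j:P\in\mathcal P\}$, and let $\Pi_j$ be the orthogonal projection of $L^2(\mathbb R^d)$ onto $E_j$.

*Control of the overlaps.* For $y\in\Theta$ and $g\in L^2(\mathbb R^d)$, set
$$N_y(g)=\Big(\int(g/\psi_y)^4\,\psi_y^2\Big)^{1/4}.$$
Since $\psi_y^2$ is a probability density, $N_y(\psi_y)=1$ and $\|g\|\le N_y(g)$. By Lemma 3.5(i), $N_{x_i^0}(f)\le4\|f\|$ for $f\in E_i$. Hölder's inequality with exponents $4,4,2$ gives
$$|\langle f,g\rangle|\le\int\frac{|f|}{\sqrt{\psi_x}}\cdot\frac{|g|}{\sqrt{\psi_y}}\cdot\sqrt{\psi_x\psi_y}\le N_x(f)\,N_y(g)\sqrt{K(x,y)}.$$
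For $y\in\mathcal X_j$ and $i\ne j$, Lemma 3.4 gives $\sqrt{K(x_i^0,y)}\le e^{-\Delta_0^2/4}=h/(s-1)$. Hence, for any functions $f_i\in E_i$,
$$\Big|\Big\langle\sum_{i\ne j}f_i,\,g\Big\rangle\Big|\le4h\,\max_i\|f_i\|\;N_y(g)\qquad\text{for all }y\in\mathcal X_j.\tag{8}$$

*Interpolation.* Equip $E_1\times\dots\times E_s$ with the norm $\max_i\|f_i\|$. Define an operator $T$ on this space by
$$(T\mathbf f)_j=\Pi_j\sum_{i\ne j}f_i,\qquad\mathbf f=(f_1,\dots,f_s).$$
Taking $y=x_j^0$ and $g\in E_j$ in (8) shows that $T$ has norm at most $16h<1$. So the system
$$f_j+(T\mathbf f)_j=\zeta_j\psi_j\qquad(1\le j\le s)$$
has a unique solution, and $M=\max_j\|f_j\|\le(1-16h)^{-1}\le\frac{21}{20}$.

Put $F=\sum_if_i$ and $p_\zeta=UF$. The system says that $\Pi_jF=\zeta_j\psi_j$. Therefore
$$\|p_\zeta\|_{\mathbb L}^2=\sum_j\langle F,f_j\rangle=\sum_j\zeta_j\langle\psi_j,f_j\rangle\le M\sum_j|\zeta_j|\le2\sum_j|\zeta_j|.$$

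*Control of the error.* Fix $j$ and let
$$q=F-\zeta_j\psi_j=\sum_{i\ne j}f_i-(T\mathbf f)_j.$$
This function is orthogonal to $E_j$. By (8) and the bound on $T$,
$$|\langle q,g\rangle|\le4hM\,N_y(g)+16hM\,\|g\|\le21h\,N_y(g)\qquad\text{for all }y\in\mathcal X_j.\tag{9}$$
Let $x\in\mathcal X_j$ and $H=\|\psi_x-\psi_j\|$. We claim that $|\langle q,\psi_x\rangle|\le21h\,(32H)^2$.

- If $H\ge\frac1{32}$, apply (9) with $y=x$ and $g=\psi_x$.
- If $H<\frac1{32}$, write $\psi_x=e^P\psi_j$ with $P\in\mathcal P$, and let $g=(e^P-1-P)\psi_j$. Since $\psi_x-g\in E_j$, we have $\langle q,\psi_x\rangle=\langle q,g\rangle$. Under the Gaussian density $\psi_j^2$, we have $|e^P-1|_2=H$. So $N_{x_j^0}(g)\le(32H)^2$ by Lemma 3.5(ii), and we apply (9) with $y=x_j^0$.

By (3), $\langle q,\psi_x\rangle=\eta_\zeta(x)-\zeta_jK(x_j^0,x)$ and $H^2=2(1-K(x_j^0,x))$. Since $21\cdot32^2\cdot2=43008$ and $e^{13}>440000$, the claim gives (4). $\square$

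## D Proof of Corollary 4.1

*Upper bound on the Bregman divergence.* The noise $\Gamma_n=\lambda*\hat f_n-\Psi\mu_\omega^0$ is a centered average of $n$ independent vectors $\lambda(\cdot-X_i)$. Each has squared norm $(2\pi\tau^2)^{-d/2}$ in $\mathbb L$, so $\mathbb E\|\Gamma_n\|_{\mathbb L}^2\le\kappa^2/2$.

Take $\eta=\Psi^*p$ and $\eta_j=\Psi^*p_j$ from the proof of Theorem 3.1, and set
$$w=\Psi(\hat\mu-\mu_\omega^0),\qquad D=\int(1-\eta)\,\mathrm d\hat\mu\ge0,\qquad B=\|\Gamma_n-\kappa p\|_{\mathbb L}.$$
We have $\|\hat\mu\|_{\rm TV}-\|\mu_\omega^0\|_{\rm TV}=D+\langle p,w\rangle_{\mathbb L}$. The inequality $J_W(\hat\mu)\le J_W(\mu_\omega^0)$ thus gives
$$\tfrac12\|w\|_{\mathbb L}^2+\kappa D\le\langle\Gamma_n-\kappa p,w\rangle_{\mathbb L}\le B\|w\|_{\mathbb L}.$$
Hence $\|w\|_{\mathbb L}\le2B$ and $\kappa D\le B^2/2$. Since $\mathbb EB^2\le(\frac12+2s)\kappa^2\le\frac94s\kappa^2$,
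$$\mathbb E\|w\|_{\mathbb L}\le3\sqrt s\,\kappa,\qquad\mathbb ED\le\tfrac98s\kappa.$$

*Far and near regions.* On $\mathcal X^{\rm far}(r)$, we have $|\eta_j|\le1$ and $1-\eta\ge\frac9{10}(1-e^{-r^2/2})\ge r^2/3$. On $\mathcal X_i^{\rm near}(r)$, (5) gives $|\eta_j-\mathbf 1_{i=j}|\le\frac{11}9(1-\eta)$. So both $\mathbf 1_{\mathcal X^{\rm far}(r)}$ and $|\eta_j-\mathbf 1_{\mathcal X_j^{\rm near}(r)}|$ are at most $3(1-\eta)/r^2$ on $\mathcal X$.

Using $\omega_j^0=\int\eta_j\,\mathrm d\hat\mu-\langle p_j,w\rangle_{\mathbb L}$, we obtain
$$\hat\mu(\mathcal X^{\rm far}(r))\le\frac{3D}{r^2},\qquad\big|\omega_j^0-\hat\mu(\mathcal X_j^{\rm near}(r))\big|\le\sqrt2\,\|w\|_{\mathbb L}+\frac{3D}{r^2}.$$
Taking expectations and using $\sqrt{2s}\le s$ completes the proof. $\square$

## E Proof of Proposition 5.1

Here $\Psi\delta_x=U\psi_x$, where $\psi_x^2$ is the density of $\mathcal N(t,V/2)$. So (3) still holds, and a Gaussian integral gives
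$$\mathsf d(x,x')^2=(t-t')^T(V+V')^{-1}(t-t')+\delta_S(V,V')^2,$$
where $\delta_S(V,V')^2=\ln\det\frac{V+V'}2-\frac12\ln\det(VV')$.

*Lemma 3.3.* The right inequality is unchanged. For the left one, write $V=A\operatorname{diag}(v)^2A^T$ and $V'=A\operatorname{diag}(v')^2A^T$ with $A$ invertible. The kernel, and hence the metric, is invariant under $(t,V)\mapsto(At,AVA^T)$. The computation of Appendix A.1 therefore applies to the path along which $t$ is affine and
$$V(\theta)=A\operatorname{diag}\big((1-\theta)v+\theta v'\big)^2A^T.$$
By convexity of $a\mapsto a^{-2}$, we have $V(\theta)^{-1}\preceq(1-\theta)V^{-1}+\theta V'^{-1}$. So this path stays in $\Theta$.

*Lemma 3.4.* On $\mathcal X$, the eigenvalues of $V+V'$ lie between $2u_{\min}^2+\tau^2$ and $2u_{\max}^2+\tau^2$. Hence the square root of the first term of $\mathsf d^2$ satisfies (6). By [Sra, 2016, Theorem 3.1], $\delta_S$ is a metric on the positive definite matrices. Minkowski's inequality gives (6), and the lemma follows as before.

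*Conclusion.* Lemma 3.5 already covers all Gaussian laws and all quadratic polynomials. In Appendix C, take $\mathcal P$ to be the space of all polynomials of degree at most two. The proofs of Proposition 3.6, Theorem 3.1 and Corollary 4.1 then apply without further change. $\square$
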